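\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wh}{\widehat}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\op}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of One-Sided Matrix Completion\\ from Ultra-Sparse Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-sided matrix completion asks for the second-moment matrix $T=M^\top M/n$ of an $n\times d$ matrix $M$ whose entries are each revealed with probability $C/d$. Zhang, Zhang, Nguyen, and Lan (2026) fit a penalized rank-$r$ factorization to the H\'ajek estimator of $T$. Their main theorem states that, in an incoherent mixture model, every local minimizer has squared error at most $\epsilon^2$ once $n\ge c\,dr^5\kappa^6\mu^2C^{-2}\epsilon^{-2}\log d$.

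We give a short proof of this theorem, with the same loss, tuning parameters, and sample size. The proof tests optimality in two directions, one on the rows where the penalty is active and one on the remaining rows. It needs no variance approximation for the H\'ajek estimator and no lower bound on the singular values of a local minimizer. It also applies when the rows of $M$ are bounded linear combinations of the factors.
\end{abstract}

\section{Introduction}\label{sec_intro}

A low-rank matrix with incoherent factors can be reconstructed from a small random sample of its entries \citep{CR}, provided that each row is sampled often enough. When a typical row contains only a constant number of observations, this is no longer possible. One can still hope to learn the \emph{second-moment matrix} $T=M^\top M/n$, which determines the row space of $M\in\R^{n\times d}$. \citet{CLV} call this task \emph{one-sided matrix completion}.

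This paper concerns the recovery guarantee of \citet{ZZNL} for sampling probability $p=C/d$. They estimate each entry of $T$ by an average over the rows in which it can be seen, and fit $XX^\top$ to these averages with a penalty on long rows of $X$. Their Theorem 3.4 says that every local minimizer is accurate when $n$ is of order $d\log d$. Any proof has to deal with two difficulties.
\begin{enumerate}
\item The estimates are ratios of random variables, and they are dependent, because one row of $M$ contributes to several of them.
\item The penalty is strong. Its curvature falls outside the range covered by the streamlined analyses of \citet{GJZ} and \citet{CL}.
\end{enumerate}

For the first difficulty, we condition on a random half of the columns of the sampling mask. Each remaining random bit then affects only a few estimates. Concentration follows from this fact and a second-moment bound, and the ratio is never expanded.

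For the second difficulty, we split the rows of $X$ into \emph{heavy} rows, where the penalty is active, and \emph{light} rows. Shrinking the heavy rows decreases the penalty, so the first-order condition forces them to carry little of the error. Moving the light rows toward the truth leaves the penalty unchanged to second order, and gives negative curvature whenever the error exceeds $\epsilon$.

\begin{table}[t]
\centering
\caption{The main steps of the original proof and what takes their place.}\label{tab_compare}
\begin{tabular}{@{}ll@{}}
\toprule
\citet{ZZNL} & This paper\\
\midrule
Taylor expansion and variance of the H\'ajek estimator & Jensen's inequality\\
Separate analysis of the diagonal noise & A deterministic bound\\
Separate spectral bounds for the mask and the noise & One bound, applied twice\\
Upper bound on $\fro{X}$ and lower bound on $\sigma_{\min}(X)$ & Not needed\\
Removal of the penalty, then subspace perturbation & Two test directions\\
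\bottomrule
\end{tabular}
\end{table}

\smallskip\noindent\textbf{Summary of contributions.}
\begin{enumerate}
\item We prove the theorem of \citet{ZZNL} from three lemmas, each proved here from general-purpose inequalities. The rank, the condition number, and the accuracy may all vary with $d$. Table \ref{tab_compare} compares the two proofs.
\item Our argument treats $M$ as fixed. It therefore covers bounded linear combinations of the factors, a case of the question left open in their Remark 3.5.
\end{enumerate}
We do not try to improve the exponents in the sample size, and our constants are not optimized.

\smallskip\noindent\textbf{Organization.}
Section \ref{sec_setup} fixes notation, and Section \ref{sec_result} states the guarantee. Section \ref{sec_tech} presents the three lemmas and two extensions. Sections \ref{sec_related} and \ref{sec_conclude} discuss earlier work and open questions. Appendix \ref{app_proof} contains all proofs.

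\section{Preliminaries and Notations}\label{sec_setup}

Fix an integer $C\ge2$ and a number $\mu\ge1$, and let $d>C$. The mask $I\in\{0,1\}^{n\times d}$ has independent Bernoulli entries with mean $p=C/d$, and is independent of $M$. Let $N_i=\{k:I_{ki}=1\}$ and $\Omega=\{(i,j):N_i\cap N_j\ne\emptyset\}$. An off-diagonal pair belongs to $\Omega$ with probability $q=1-(1-p^2)^n$, and
\begin{equation}\label{eq_q}
\tfrac12\min(1,np^2)\le q\le\min(1,np^2).
\end{equation}

\paragraph{Estimator and loss.}
The H\'ajek estimator is
\[
\wh T_{ij}=\frac1{|N_i\cap N_j|}\sum_{k\in N_i\cap N_j}M_{ki}M_{kj}\quad\text{for }(i,j)\in\Omega,
\]
and we set it to zero elsewhere. The operator $P_\Omega$ zeroes the entries outside $\Omega$ and multiplies the diagonal by $q$. For $X\in\R^{d\times r}$ with rows $X_i$, the loss is
\[
\ell(X)=\frac12\fro{P_\Omega(XX^\top-\wh T)}^2+\lambda R(X),
\qquad R(X)=\sum_{i=1}^d(\nm{X_i}-\alpha)_+^4 .
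\]
Write $\ip{P}{Q}_W=\sum_{i,j}W_{ij}P_{ij}Q_{ij}$ and $\nm{P}_W^2=\ip PP_W$. Then
\begin{equation}\label{eq_loss}
\frac{\ell(X)}q=\frac12\nm{XX^\top-\wh T}_W^2+\frac\lambda qR(X),
\end{equation}
where $W_{ij}=q^{-1}\mathbf 1\{(i,j)\in\Omega\}$ for $i\ne j$, and $W_{ii}=q\,\mathbf 1\{(i,i)\in\Omega\}$. About the diagonal weights we use only that $W_{ii}\in[0,1]$.

\paragraph{Notations.}
Constants hidden by $\lesssim$ and $O(\cdot)$ depend only on $C$ and $\mu$. We write $\nm\cdot$, $\op\cdot$, and $\fro\cdot$ for the Euclidean, spectral, and Frobenius norms, $\circ$ for the entrywise product, and $J$ for the $d\times d$ all-ones matrix. For $H\subseteq[d]$, the matrix $X_H$ keeps the rows of $X$ in $H$ and is zero elsewhere. For $h\in[d]$, define the \emph{block norm}
\[
\nm B_{(h)}=\max\big\{x^\top By:\ x,y\in\{0,\pm1\}^d\text{ each have exactly $h$ nonzero entries}\big\}.
\]
There are at most $(2ed/h)^h$ such vectors, and their convex hull is $\{f:\nm f_\infty\le1,\ \nm f_1\le h\}$.

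Let $m$, and then $L$, be the least positive integers with
\begin{equation}\label{eq_mL}
(eC/m)^m\le d^{-20},\qquad(em/L)^L\le d^{-20}.
\end{equation}
Then $m<L\lesssim\log d$. Moreover, $L=o(\log d)$ as $d\to\infty$. Indeed, for any fixed $t>0$, the integer $\lceil t\log d\rceil$ eventually satisfies the first inequality. Thus $m=o(\log d)$, and so $\lceil t\log d\rceil$ eventually satisfies the second one too.

\section{Recovery Guarantees}\label{sec_result}

In the \emph{common means model}, the rows of $M$ are independent uniform draws from $u_1,\dots,u_r\in\R^d$. Let $U=[u_1,\dots,u_r]/\sqrt r$ and $\kappa=\sigma_{\max}(U)/\sigma_{\min}(U)$.

\begin{assumption}\label{ass_coh}
The factors satisfy $\frac dr\max_i\nm{U_i}^2/\fro U^2\le\mu$ and $\fro U^2\le r$.
\end{assumption}

The first condition is Assumption 3.3 of \citet{ZZNL}. The second includes the normalization $\fro U^2=r$ of their Appendix B. A scale has to be fixed because $\alpha$ and $\epsilon$ are absolute quantities. Throughout, we use their parameters
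\begin{equation}\label{eq_tuning}
\alpha=4\kappa^2\beta,\quad\text{where }\beta=r\sqrt{\mu/d},
\qquad\text{and}\qquad\lambda=\frac{(r+1)dq}{16r^2\mu^3}.
\end{equation}

\begin{theorem}[Theorem 3.4 of \citealp{ZZNL}]\label{thm_main}
There is a number $d_0=d_0(C,\mu)$ with the following property. Let $M$ follow the common means model under Assumption \ref{ass_coh}, let $\epsilon\in(0,1)$, and suppose that
\begin{equation}\label{eq_n}
n\ge\frac{dr^5\kappa^6\mu^2\log d}{C^2\epsilon^2},\qquad
d\ge\frac{r^5\kappa^6\log d}{\epsilon^2},\qquad d\ge d_0 .
\end{equation}
Then, with probability $1-O(d^{-1})$, every local minimizer $X$ of $\ell$ satisfies $\fro{XX^\top-T}^2\le\epsilon^2$.
\end{theorem}

The two conditions on $d$ spell out the hypothesis that $d$ is large enough. The original proof needs the first of them as well: its last step requires $dq$ to be at least a constant times $r^5\kappa^6\mu^2\epsilon^{-2}\log d$, while $q\le1$.

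We deduce the theorem from a statement in which only the mask is random.

\begin{proposition}\label{prop_fixed}
There is a number $\theta_0=\theta_0(C,\mu)\in(0,1)$ with the following property. Let $\kappa\ge1$ and $\epsilon\in(0,1)$. Let $M$ be fixed, with $T=ZZ^\top$ for some $Z\in\R^{d\times r}$ of rank $r$. Suppose that, for all $i$ and $k$,
\begin{equation}\label{eq_model}
\nm{Z_i}^2\le1.1\beta^2,\qquad
\sigma_{\max}^2(Z)\le1.2\kappa^2\sigma_{\min}^2(Z),\qquad
M_{ki}^2\le r\beta^2,\qquad\nm{M_k}^2\le r\kappa^2,
\end{equation}
and that
\begin{equation}\label{eq_theta}
dq\ge\frac{r^5\kappa^6\log d}{2\epsilon^2},\qquad
\theta:=\sqrt{\frac{r^5\kappa^6L}{\epsilon^2dq}}\le\theta_0 .
\end{equation}
Then, with probability $1-O(d^{-1})$, every $X$ with $\nabla\ell(X)=0$ and $\nabla^2\ell(X)\succeq0$ satisfies $\fro{XX^\top-T}\le\epsilon$.
\end{proposition}

\begin{remark}
Theorem \ref{thm_main} has leading constant $c=1$. The threshold $d_0$ is very large, because $L/\log d$ decays slowly. If the first two lower bounds in \eqref{eq_n} are multiplied by a suitable constant $c(C,\mu)$, then $d_0$ can be dropped, since $L\lesssim\log d$ gives $\theta^2\lesssim1/c$. In neither version does a constant depend on $r$, $\kappa$, $\epsilon$, or $n$.
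\end{remark}

\section{Proof Techniques and Extensions}\label{sec_tech}

\subsection{Main Proof Ideas}

We work under \eqref{eq_model} and \eqref{eq_theta}. The first two lemmas need only $\theta\le1$.

\smallskip\noindent\emph{Concentration under dependent sampling.}
The first lemma contains all the information we need about the mask. It does not mention $X$, so it can be applied to points that depend on the sample.

\begin{lemma}\label{lem_sample}
Let $h=\lceil\epsilon d/(r^{5/2}\kappa^4)\rceil$. With probability $1-O(d^{-1})$,
\begin{gather}
\max_i\sum_jW_{ij}\wh T_{ij}^2\lesssim\frac{r^3\kappa^2}d,\label{eq_rows}\\
\op{W\circ\wh T-T}\lesssim\sqrt{\frac{r^3\kappa^2L}{dq}},\qquad
\op{W-J}\lesssim\sqrt{\frac{dL}q},\label{eq_spec}\\
\nm{W-J}_{(h)}\lesssim\frac{\theta h^2}r.\label{eq_block}
\end{gather}
\end{lemma}

The two bounds in \eqref{eq_spec} have one proof, because $W\circ\wh T-T$ becomes $W-J$ when $M$ is the all-ones matrix. The block bound is used once. Using \eqref{eq_spec} in its place would give $\kappa^8$ instead of $\kappa^6$.

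\smallskip\noindent\emph{From the sample to the population.}
Given $X$, multiply $Z$ on the right by an orthogonal matrix so that $Z^\top X$ is symmetric and positive semidefinite. This preserves $T$ and \eqref{eq_model}. Put
\[
\Delta=X-Z,\qquad E=XX^\top-T,\qquad\delta=\fro E,\qquad H=\{i:\nm{X_i}>\alpha\}.
\]
Our two test directions are $X_H$ and $V=\Delta_{H^c}$. Write $B=XV^\top+VX^\top$.

\begin{lemma}\label{lem_transfer}
Assume \eqref{eq_rows}--\eqref{eq_block}. If $\nabla\ell(X)=0$, $\nabla^2\ell(X)\succeq0$, and $\delta>\epsilon$, then for some $0\le\zeta\lesssim\theta$,
\begin{align}
\ip E{X_HX^\top}&\le\zeta\delta^2,\label{eq_heavy}\\
\fro B^2+2\ip E{VV^\top}-4\ip EB&\ge-\zeta\delta^2.\label{eq_light}
\end{align}
\end{lemma}

\noindent\emph{The population inequalities.}
Neither the mask nor $\lambda$ appears in these two inequalities, and the rest is linear algebra.

\begin{lemma}\label{lem_pop}
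If $\delta>0$ and $\zeta\le10^{-4}$, then \eqref{eq_heavy} and \eqref{eq_light} cannot both hold.
\end{lemma}

When there are no heavy rows, this is the argument of \citet{GJZ}: the left side of \eqref{eq_light} equals $\fro{\Delta\Delta^\top}^2-3\delta^2\le-\delta^2$. We show that \eqref{eq_heavy} makes the heavy rows too small to change its sign.

\subsection{Extensions}

First, let $U$ satisfy Assumption \ref{ass_coh}, and suppose the rows of $M$ are linear combinations of its columns:
\begin{equation}\label{eq_linear}
M_k=Uz_k,\qquad\nm{z_k}^2\le r,\qquad
0.95\,\Id\preceq\Sigma:=\frac1n\sum_{k=1}^nz_kz_k^\top\preceq1.05\,\Id .
\end{equation}
Theorem \ref{thm_main} remains true, because Appendix \ref{app_final} uses the mixture model only to verify \eqref{eq_linear}.

Second, the value of $\lambda$ enters the proof only through the bound $\lambda/q\ge d/(16r\mu^3)$. Hence the guarantee holds simultaneously for all larger $\lambda$, and at all second-order stationary points.

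\section{Related Work}\label{sec_related}

\citet{CLV} analyze a convex program for one-sided completion with two observations per row, for an arbitrary bounded low-rank $M$. The loss and the theorem studied here are due to \citet{ZZNL}, as is the observation that $\wh T$ is exactly unbiased on $\Omega$. We know of no other proof of their theorem.

Their argument follows \citet{GLM}, from which we also take three ideas: stationarity bounds the row norms, the gradient of the penalty has a favorable sign, and directions supported on light rows avoid its Hessian. The aligned difference $\Delta$, the combination of derivatives in \eqref{eq_light}, and inequality \eqref{eq_align} below are due to \citet{GJZ}. The spectral bound on four-factor terms in Appendix \ref{app_transfer} is the deterministic inequality of \citet{CL}; see also \citet{BJ}. We reprove what we use.

The completion theorems in these landscape papers assume independently sampled entries. In addition, \citet{GJZ} require $\lambda\alpha^2/q$ to be at most a constant times $\sigma_{\min}^2(U)$, whereas \eqref{eq_tuning} gives $\lambda\alpha^2/q=(r+1)\kappa^4/\mu^2$ with $\sigma_{\min}(U)\le1$. \citet{CL} require $\lambda/q$ to be comparable to $\op{W-J}$. Treating the heavy rows by a separate first-order test is what removes the upper bound on $\lambda$.

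Decoupling by a random bipartition is classical \citep{V}. It has been combined with bounds for independent columns to study kernel matrices \citep{MMM,KRM}, and \citet{FZ} use decoupling with the matrix Chernoff inequality for sparse geometric graphs. Tail bounds for families in which each variable is read only a few times appear in \citet{GLSS}; we obtain them from the inequality of \citet{F}. The block norm measures edge discrepancy, a standard tool for sparse random graphs \citep{FO}.

\section{Conclusion}\label{sec_conclude}

We have proved the recovery guarantee for the penalized H\'ajek loss from one sampling lemma and two test directions. The proof uses the mixture model only through norm bounds. The factor $r^5\kappa^6$ comes in part from the large radius $\alpha$, and the best sample size under other choices of $\alpha$ and $\lambda$ is not settled here. Another natural question is how the guarantee behaves when $C$ grows with $d$.

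\appendix

\section{Proof of Theorem \ref{thm_main}}\label{app_proof}

Appendices \ref{app_sample}--\ref{app_pop} prove the three lemmas, and Appendix \ref{app_final} combines them. We use the following standard facts.
\begin{itemize}
\item[(F1)] \emph{Scalar tail bounds} \citep{H}. A sum of independent $[0,b]$-valued variables with mean at most $a$ is $O(a+b\log d)$ with probability at least $1-d^{-20}$. For $t\in(0,1)$, a binomial variable with mean $a$ differs from $a$ by more than $ta$ with probability at most $2e^{-t^2a/3}$. The average of $N$ draws without replacement from a list of numbers in $[-b,b]$ is within $O(b\sqrt{\log d/N})$ of its mean with probability at least $1-d^{-20}$.

\item[(F2)] \emph{Matrix Chernoff} \citep[Theorem 1.1]{T}. Let $Q_j\succeq0$ be independent $d\times d$ matrices with $\op{Q_j}\le a$ and $\op{\sum_j\E Q_j}\le ma$. For $L\ge m$, we have $\Pr[\op{\sum_jQ_j}>La]\le d(em/L)^L$.

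\item[(F3)] \emph{Generalized H\"older} \citep{F}. Let $f_1,f_2,\dots$ be finitely many bounded functions of independent variables, where each variable is an argument of at most $m$ of the functions. For all real $t$,
\[
\log\E\,e^{t\sum_if_i}\le\frac1m\sum_i\log\E\,e^{mtf_i}.
\]
If the $f_i$ are centered, comparing terms of order $t^2$ gives $\E(\sum_if_i)^2\le m\sum_i\E f_i^2$.

\item[(F4)] \emph{Eigenvalue perturbation} \citep{HW}. The Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance.
\end{itemize}

\subsection{Proof of Lemma \ref{lem_sample}}\label{app_sample}

\begin{proof}
We treat the given matrix $M$ and the $n\times d$ all-ones matrix together. Both satisfy $T_{ii}\lesssim a^2$, $M_{ki}^2\le b^2$, and $\nm{M_k}^2\le\gamma^2$, where $(a^2,b^2,\gamma^2)$ is $(\beta^2,r\beta^2,r\kappa^2)$ or $(1,1,d)$, respectively. Put $v=qa^2\gamma^2$. By \eqref{eq_theta} and $np\ge dq/C$, in both cases
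\begin{equation}\label{eq_lower}
b^2\log d\lesssim npa^2,\qquad b^4\log d\lesssim v .
\end{equation}
With $\eta=\theta/r\le1$, the definitions of $\theta$ and $h$ give
\begin{equation}\label{eq_entropy}
\eta^2hq/m\ge\sqrt r\kappa^2/\epsilon\ge1,\qquad
\log(2ed/h)\le\log(2er^{5/2}\kappa^4/\epsilon)\le7\sqrt r\kappa^2/\epsilon .
\end{equation}

Let $S$ be $\wh T$ with its diagonal set to zero. Given its size, $N_i\cap N_j$ is a uniform subset of $[n]$, so $\E S_{ij}=qT_{ij}$ for $i\ne j$. It suffices to show that
\begin{equation}\label{eq_goal}
\Gamma:=\max_i\sum_jS_{ij}^2\lesssim v,\qquad
\op{S-\E S}\lesssim\sqrt{Lv},\qquad
\nm{S-\E S}_{(h)}\lesssim\eta h^2q,
\end{equation}
the last for the all-ones matrix only. Indeed, dividing by $q$ gives the off-diagonal parts of \eqref{eq_rows}--\eqref{eq_block}. The diagonal contributes at most $b^4\lesssim v$, $b^2\lesssim\sqrt v$, and $h\le\eta h^2$, respectively.

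\smallskip\noindent\emph{Step 1: row norms.}
Fix $i$, and let $n_i=|N_i|$ and $q_i=1-(1-p)^{n_i}\le\min(1,pn_i)$. By (F1), \eqref{eq_q}, and \eqref{eq_lower}, with probability $1-O(d^{-20})$,
\begin{equation}\label{eq_column}
\sum_{k\in N_i}M_{ki}^2\lesssim npa^2,\qquad q_i\le\frac{4qn_i}{np}\lesssim q .
\end{equation}
For the middle inequality, use $q_i\le pn_i$ if $np^2\le1$. Otherwise $np>d/C$, so $n_i\ge np/2$ with the stated probability, and we use $q_i\le1$.

Condition on a nonempty $N_i$ satisfying \eqref{eq_column}; if $N_i$ is empty, row $i$ of $S$ is zero. The variables $S_{ij}^2\in[0,b^4]$ are now independent over $j$. The square of an average is at most the average of the squares, so symmetry among the elements of $N_i$ gives
\[
\sum_j\E[S_{ij}^2\mid N_i]\le\frac{q_i}{n_i}\sum_{k\in N_i}M_{ki}^2\nm{M_k}^2\lesssim v .
\]
By (F1), \eqref{eq_lower}, and a union bound, $\Gamma\lesssim v$ with probability $1-O(d^{-19})$.

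If $n>d^4$, the rest of \eqref{eq_goal} is immediate. By (F1), with probability $1-O(d^{-18})$, all pairs $i\neq j$ have $|N_i\cap N_j|\ge d^2$ and $|S_{ij}-T_{ij}|\lesssim b^2\sqrt{\log d}/d$. Since $1-q\le e^{-d^2}$, we get $\fro{S-\E S}\lesssim b^2\sqrt{\log d}\lesssim\sqrt v$. For the all-ones matrix, $\nm{S-\E S}_{(h)}\le d^2(1-q)\le1\le\eta h^2q$. From now on, let $n\le d^4$.

\smallskip\noindent\emph{Step 2: decoupling.}
For $A\subseteq[d]$, let $\Pi_A$ be the coordinate projection, and let $\E_A$ be the expectation given the columns of $I$ indexed by $A$. Put $Y^A=\Pi_A(S-\E_AS)\Pi_{A^c}$. Since $S$ is symmetric with zero diagonal, and $\E_A\E_{A^c}=\E$,
\[
S-\E S=\frac4{2^d}\sum_A\Pi_A(S-\E S)\Pi_{A^c}
=\frac4{2^d}\sum_A\Big(Y^A+\E_A\big(Y^{A^c}\big)^\top\Big).
\]
Let $\Phi$ be the spectral norm or the block norm. By convexity, for $t>0$,
\[
\E\big(\Phi(S-\E S)-8t\big)_+\le8\max_A\E\big(\Phi(Y^A)-t\big)_+ .
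\]
Take $t$ to be a large constant times the corresponding bound in \eqref{eq_goal}. Then $\Phi(Y^A)\le2d^2b^2\lesssim d^2t$ always. If $\Pr[\Phi(Y^A)>t]\lesssim d^{-16}$ for each $A$, Markov's inequality therefore gives $\Phi(S-\E S)\le9t$ with probability $1-O(d^{-14})$. It remains to prove this tail bound for a fixed $A$. Write $Y=Y^A$.

With probability $1-O(d^{-16})$, the columns indexed by $A$ have three properties.
\begin{itemize}
\item $\E_A\Gamma\lesssim v$. Indeed, $\Gamma\le db^4\lesssim dv$ always. By Markov's inequality, the conditional failure probability of Step 1 exceeds $1/d$ with probability $O(d^{-18})$.
\item $q_i\lesssim q$ for every $i\in A$, by \eqref{eq_column}.
\item Each $k\in[n]$ lies in at most $m$ of the sets $N_i$, $i\in A$. This fails with probability at most $n(eC/m)^m\le d^{-16}$.
\end{itemize}
Condition on such columns. The columns $Y_j$ of $Y$ are then independent and centered. For $i\in A$ and $j\notin A$, the entry $Y_{ij}$ is a function of the bits $I_{kj}$ with $k\in N_i$. Each bit is thus an argument of at most $m$ entries, and (F3) applies.

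\smallskip\noindent\emph{Step 3: the spectral norm.}
For a unit vector $x$, (F3) and Jensen's inequality give
\[
\sum_j\E_A\ip x{Y_j}^2\le m\sum_ix_i^2\sum_j\E_AS_{ij}^2\le m\,\E_A\Gamma,
\qquad\nm{Y_j}^2\le2\Gamma+2\E_A\Gamma .
\]
Apply (F2) to $Q_j=Y_jY_j^\top\mathbf 1\{\nm{Y_j}^2\le Kv\}$, with $K$ a large constant. By \eqref{eq_mL}, $\op{\sum_jQ_j}\le KLv$ with conditional probability at least $1-d^{-19}$. On the event $\Gamma\lesssim v$ of Step 1 no column is truncated, so $\op Y^2\le KLv$.

\smallskip\noindent\emph{Step 4: the block norm.}
Take the all-ones matrix, and fix $x,y$ as in the definition of the block norm. Then $x^\top Yy$ is a sum of at most $h^2$ centered terms in $[-1,1]$, each of variance $O(q)$. Using (F3) and $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
\[
\log\E_A\exp\big(\eta\,x^\top Yy/m\big)\lesssim\eta^2h^2q/m .
\]
By Markov's inequality and \eqref{eq_entropy}, for a large constant $K$, the event $x^\top Yy>K\eta h^2q$ has conditional probability at most $(2ed/h)^{-18h}$. A union bound over $x$ and $y$ leaves $(2ed/h)^{-16h}\le d^{-16}$. This proves \eqref{eq_goal}.
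\end{proof}

\subsection{Proof of Lemma \ref{lem_transfer}}\label{app_transfer}

We first record the alignment inequalities of \citet{GJZ}, which hold for every $X$:
\begin{equation}\label{eq_align}
\fro{\Delta\Delta^\top}\le\sqrt2\,\delta,\qquad\sigma_{\min}(Z)\fro\Delta\le2\delta .
\end{equation}
To check them, put $G=\Delta^\top\Delta$, and note that $Z^\top\Delta$ is symmetric. Expanding $E=Z\Delta^\top+\Delta Z^\top+\Delta\Delta^\top$ gives
\[
\delta^2=\tfrac12\fro G^2+\tfrac12\fro{G+2Z^\top\Delta}^2+2\ip{Z^\top X}G\ge\tfrac12\fro G^2,
\]
which is the first inequality. The second follows from $2\fro{Z\Delta^\top}^2+2\fro{Z^\top\Delta}^2=\fro{E-\Delta\Delta^\top}^2\le(1+\sqrt2)^2\delta^2$.

\begin{proof}[Proof of Lemma \ref{lem_transfer}]
\emph{Step 1: optimality.}
Take the inner product of row $i$ of the gradient of \eqref{eq_loss} with $X_i$:
\begin{equation}\label{eq_first}
\frac{2\lambda}q(\nm{X_i}-\alpha)_+^3\nm{X_i}
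=\sum_jW_{ij}\big(\wh T_{ij}-\ip{X_i}{X_j}\big)\ip{X_i}{X_j}
\le\frac14\sum_jW_{ij}\wh T_{ij}^2 .
\end{equation}
Since $\lambda/q\ge d/(16r\mu^3)$, the bound \eqref{eq_rows} gives $(\nm{X_i}-\alpha)_+^4\lesssim r^4\kappa^2/d^2\le\alpha^4$. Hence $\nm{X_i}\lesssim\alpha$ for all $i$.

The left side of \eqref{eq_first} is nonnegative, and summing over $i\in H$ gives the first inequality below. For the second, note that the gradient and Hessian of $R$ vanish on the light rows. So the first and second derivatives of \eqref{eq_loss} along $V$ are $\ip{XX^\top-\wh T}B_W=0$ and $\nm B_W^2+2\ip{XX^\top-\wh T}{VV^\top}_W\ge0$. Thus
\begin{equation}\label{eq_emp}
\ip{XX^\top-\wh T}{X_HX^\top}_W\le0,\qquad
\nm B_W^2+\ip{XX^\top-\wh T}{2VV^\top-4B}_W\ge0 .
\end{equation}
We must show that replacing $W$ by $J$ and $\wh T$ by $T$ changes these expressions by $O(\theta\delta^2)$.

\smallskip\noindent\emph{Step 2: removing the weights.}
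Let $s=\fro\Delta$. By \eqref{eq_align} and \eqref{eq_model},
\begin{equation}\label{eq_s}
s^2\le\sqrt{2r}\,\delta,\qquad s(s+\fro Z)\lesssim\kappa\sqrt r\,\delta .
\end{equation}
Call the matrices $\Delta$, $V$, and $X_H$ \emph{small}. Each has rows of norm $O(\alpha)$ and Frobenius norm at most $2s$. For $X_H$, this holds because $\nm{Z_i}\le\nm{X_i}/2$ on $H$, so that $\nm{X_i}\le2\nm{\Delta_i}$. After substituting $X=Z+\Delta$, the change in \eqref{eq_emp} is a sum of $O(1)$ terms of the forms
\[
\pm\ip{W\circ\wh T-T}{F_1F_2^\top}\qquad\text{and}\qquad
\pm\ip{W-J}{(F_1F_2^\top)\circ(F_3F_4^\top)} .
\]
Here every factor is $Z$ or small, and every term has at least one small factor.

By \eqref{eq_spec} and \eqref{eq_s}, a term of the first form has absolute value at most
\[
\op{W\circ\wh T-T}\fro{F_1}\fro{F_2}\lesssim\sqrt{\frac{r^3\kappa^2L}{dq}}\;\kappa\sqrt r\,\delta\le\theta\epsilon\delta .
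\]
A term of the second form equals $\pm\sum_{a,b\in[r]}f_{ab}^\top(W-J)g_{ab}$, where
\[
f_{ab}(i)=(F_1)_{ia}(F_3)_{ib},\qquad g_{ab}(j)=(F_2)_{ja}(F_4)_{jb}.
\]

Suppose first that some factor is $Z$. By Cauchy--Schwarz, the term has absolute value at most
\[
\op{W-J}\Big(\sum_i\nm{(F_1)_i}^2\nm{(F_3)_i}^2\Big)^{1/2}\Big(\sum_j\nm{(F_2)_j}^2\nm{(F_4)_j}^2\Big)^{1/2}.
\]
In each sum, bound one factor by its largest row norm and the other by its Frobenius norm. We can arrange that one copy of $Z$ is bounded in the first way and one small factor in the second. The result is at most a constant times
\[
\op{W-J}\,\beta\alpha\,s(s+\fro Z)\lesssim\sqrt{\frac{dL}q}\cdot\frac{\kappa^2r^2}d\cdot\kappa\sqrt r\,\delta=\theta\epsilon\delta .
\]

Suppose instead that all four factors are small. By \eqref{eq_block} and the convex hull description in Section \ref{sec_setup}, all $f,g\in\R^d$ satisfy
\[
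|f^\top(W-J)g|\lesssim\frac\theta r\,(\nm f_1+h\nm f_\infty)(\nm g_1+h\nm g_\infty).
\]
By \eqref{eq_theta}, the number rounded up to define $h$ is at least $1/2$. Hence $h\nm{f_{ab}}_\infty\lesssim h\alpha^2\lesssim\epsilon/\sqrt r$. Also $\sum_{a,b}\nm{f_{ab}}_1^2\le\fro{F_1}^2\fro{F_3}^2\lesssim s^4$, and the same bounds hold for $g_{ab}$. By Cauchy--Schwarz over the $r^2$ pairs $(a,b)$, the term is $O\big(\frac\theta r(s^4+r\epsilon^2)\big)$.

Since $\epsilon<\delta$ and $s^4\le2r\delta^2$, every term is $O(\theta\delta^2)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_pop}}\label{app_pop}

\begin{proof}
Assume \eqref{eq_heavy}. We show that \eqref{eq_light} fails.

\smallskip\noindent\emph{Step 1: the heavy rows carry little error.}
Let $\sigma=\sigma_{\min}(Z)$ and $\tau^2=\fro{X_HX^\top}^2+\fro{E_H}^2$. Note that $\fro{X_H^\top X_H}=\fro{X_HX_H^\top}\le\tau$. Since $X_HX^\top-E_H=Z_HZ^\top$,
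\[
\tau^2=\fro{Z_HZ^\top}^2+2\ip E{X_HX^\top}\le\frac{\sigma^2}{12}\fro{X_H}^2+2\zeta\delta^2 .
\]
Here we used $\op Z^2\le1.2\kappa^2\sigma^2$, and $\nm{Z_i}^2\le1.1\nm{X_i}^2/(16\kappa^4)$ for $i\in H$.

The top $r$ eigenvalues of $T$ are at least $\sigma^2$, and the top $r$ eigenvalues of $XX^\top$ are those of $X^\top X$. By (F4), the positive part of $\sigma^2\Id-X^\top X$ therefore has Frobenius norm at most $\delta$. Hence
\[
\sigma^2\fro{X_H}^2=\fro{X_HX^\top}^2+\ip{X_H^\top X_H}{\sigma^2\Id-X^\top X}\le\tau^2+\tau\delta .
\]
The two displays give $\tau(11\tau-\delta)\le24\zeta\delta^2<\delta^2/100$, and so $\tau\le\delta/10$.

\smallskip\noindent\emph{Step 2: the light rows give negative curvature.}
Let $E'$ be the restriction of $E$ to $H^c\times H^c$. On this block, $B=E'+VV^\top$. The rest of $B$ consists of the block $X_HV^\top$ and its transpose. So the left side of \eqref{eq_light} equals
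\begin{equation}\label{eq_curv}
\fro{VV^\top}^2-3\fro{E'}^2+2\fro{X_HV^\top}^2-8\ip{E_H}{X_HV^\top}.
\end{equation}
By \eqref{eq_align} and Step 1,
\begin{gather*}
\fro{VV^\top}^2\le\fro{\Delta\Delta^\top}^2\le2\delta^2,\qquad
\fro{E_H}\le0.1\delta,\qquad
\fro{E'}^2\ge\delta^2-2\fro{E_H}^2\ge0.98\delta^2,\\
\fro{X_HV^\top}^2=\ip{X_H^\top X_H}{V^\top V}\le\sqrt2\,\tau\delta\le(0.4\delta)^2 .
\end{gather*}
Thus \eqref{eq_curv} is at most $(2-2.94+0.32+0.32)\delta^2=-0.3\delta^2$, and \eqref{eq_light} fails.
\end{proof}

\subsection{Completing the Proof}\label{app_final}

\begin{proof}[Proof of Proposition \ref{prop_fixed}]
Choose $\theta_0$ so that Lemma \ref{lem_transfer} gives $\zeta\le10^{-4}$. On the event of Lemma \ref{lem_sample}, a second-order stationary point with $\delta>\epsilon$ would satisfy both \eqref{eq_heavy} and \eqref{eq_light}. This contradicts Lemma \ref{lem_pop}.
\end{proof}

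\begin{proof}[Proof of Theorem \ref{thm_main}]
In the common means model, $M_k=Uz_k$, where $z_k$ is $\sqrt r$ times a uniformly random standard basis vector. The matrix $\Sigma$ is diagonal, and by (F1), condition \eqref{eq_linear} fails with probability at most $2re^{-n/(1200r)}=O(d^{-1})$.

Fix any $M$ satisfying \eqref{eq_linear}, and put $Z=U\Sigma^{1/2}$, so that $T=ZZ^\top$. Assumption \ref{ass_coh} gives $\nm{U_i}\le\beta$ and $\op U\le\kappa\fro U/\sqrt r\le\kappa$. Consequently,
\[
\nm{Z_i}^2\le1.05\beta^2,\qquad
\frac{\sigma_{\max}^2(Z)}{\sigma_{\min}^2(Z)}\le\frac{1.05}{0.95}\kappa^2,\qquad
M_{ki}^2\le r\beta^2,\qquad\nm{M_k}^2\le r\kappa^2,
\]
which implies \eqref{eq_model}. By \eqref{eq_q} and \eqref{eq_n},
\[
dq\ge\frac12\min\Big(d,\frac{nC^2}d\Big)\ge\frac{r^5\kappa^6\log d}{2\epsilon^2},
\qquad\text{and so}\qquad\theta^2\le\frac{2L}{\log d}.
\]
Since $L=o(\log d)$ depends only on $C$ and $d$, condition \eqref{eq_theta} holds for $d\ge d_0(C,\mu)$. Finally, $\ell$ is twice continuously differentiable, so every local minimizer has zero gradient and a positive semidefinite Hessian. Proposition \ref{prop_fixed} now gives $\fro{XX^\top-T}^2\le\epsilon^2$.
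\end{proof}

\end{document}
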